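# Sharp spectral gap and ensemble-size-free mixing for ensemble Hit-and-Run with (1+δ)n walkers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random-scan ensemble hit-and-run on a convex body in $\mathbb R^n$. One of $N$ walkers is resampled on its chord parallel to the difference of two others, and $N$ such updates form a sweep. For fixed $\delta>0$ and $N\ge(1+\delta)n+5$, we prove that the spectral gap per sweep is at least $c_\delta n^{-2}$ on every convex body. On the cube it is at most $C(N-n)/(Nn^2)$, so both the rate and the linear surplus of walkers are optimal in order. For the same ensemble sizes we prove a mixing bound that does not depend on $N$. Suppose the initial relative entropy is at most $H$ per walker. At a random time within $n^2\,\mathrm{poly}_\delta(H,1/\varepsilon)$ sweeps, the ensemble can be coupled with independent uniform points so that the expected fraction of disagreements is at most $\varepsilon$. The convergence bounds use the recent proof of the Kannan–Lovász–Simonovits conjecture, and lose a factor $\log n$ without it.

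## 1 Introduction

Random walks have been the main tool for sampling convex bodies since the polynomial-time volume algorithm of [1] and the analysis of the ball walk in [2]. Their speed depends on the affine position of the body. The standard remedy is a separate rounding phase; see [3] for recent bounds. An affine-invariant chain needs no such phase, but it has to learn the geometry while it runs.

**Hit-and-run and its variants** Hit-and-run mixes in polynomial time from a warm start [4] and from any interior point [5]. For isotropic bodies, nearly quadratic bounds were obtained in [6] and sharpened in [7]. Kook and Vempala [8] proved that on a body containing a unit ball, with Poincaré constant $C_{\rm PI}$, the gap is $\Omega(1/(n^2C_{\rm PI}))$. For coordinate directions they obtained $\Omega(1/(n^3C_{\rm PI}))$. By the Kannan–Lovász–Simonovits (KLS) theorem [9], the first bound is $\Omega(n^{-2})$ in isotropic position.

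**Ensemble MCMC and affine-invariant samplers** Directions formed from other walkers appear in adaptive direction sampling [10], differential evolution [11] and ensemble slice sampling [12]. Goodman and Weare [13] made affine invariance a design principle. For ensemble Langevin dynamics, Tan and Chen proved geometric ergodicity [14] and affine-invariant mean-field rates [15].

Our starting point is the note [16], which proposes ensemble hit-and-run for convex bodies. It states a conductance bound of order $n^{-2}$ and a mixing time of roughly $n^4$. These statements rest on a convexity conjecture, and they concern an idealized chain whose directions come from fresh uniform points.

**Other geometric walks** Barrier walks [17] are affine invariant but use an explicit description of a polytope. In-and-Out [18] needs only membership queries, but its rate depends on the covariance of the body.

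**Contribution** We analyze the interacting chain itself, with one randomly chosen walker moving at a time. Let $N\ge(1+\delta)n+5$.

- Theorem 1 gives a gap of at least $c_\delta n^{-2}$ per sweep on every convex body. This is the rate per walker that [8, 9] give for ordinary hit-and-run after rounding. An upper bound on the cube shows that this rate holds for all bodies, as $n\to\infty$, if and only if $N/n$ stays bounded away from $1$. For the idealized chain of [16], the theorem replaces $n^4$ by $n^2$ and removes the conjecture.
- If the walkers start independently from an $M$-warm law, their joint law is only $M^N$-warm. A gap of order $n^{-2}$ then yields $O(Nn^2\log M)$ sweeps. Theorem 2 removes the factor $N$ and keeps the dependence on $M$ polylogarithmic. Its guarantee is weaker than total variation for the whole ensemble: it holds at a random time, for all but an $\varepsilon$ fraction of the walkers in expectation.

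We do not determine the order of the gap when $N-n=o(n)$.

## 2 Preliminary

Let $n\ge2$, let $K\subset\mathbb R^n$ be a convex body with uniform law $\pi$, and put $\mu=\pi^{\otimes N}$. Norms of functions are those of $L^2(\pi)$ or $L^2(\mu)$. A law is $M$-warm if its density with respect to the target is at most $M$.

**Algorithm 1** Ensemble Hit-and-Run (one update)

**Require:** walkers $X_1,\dots,X_N\in K$.

1. Draw distinct indices $i,j,k$ uniformly at random.
2. Replace $X_i$ by a uniform point of $K\cap(X_i+\mathbb R(X_j-X_k))$.

The pseudocode in [16] moves all walkers from their old positions. Moving one at a time makes the transition operator $P$ an average of orthogonal projections in $L^2(\mu)$. The chain is affine invariant, so we assume that $K$ is isotropic unless stated otherwise.

Let $P_h$ average a function over the chords parallel to $h$. For a family $z=(z_1,\dots,z_m)$ in $K$ with mean $b$, define
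$$\mathcal D_z(f)=\frac1{m(m-1)}\sum_{j\ne k}\|f-P_{z_j-z_k}f\|^2,\qquad M_z=\sum_j(z_j-b)(z_j-b)^T .$$
The scatter matrix $M_z$ decreases when points are deleted. We write $x_S$ for a subfamily of $x$, and $x_{-i}$ for $x$ without its $i$-th point.

For $F\in L^2(\mu)$ put $\mathcal E_i(F)=\mathbb E\,\mathcal D_{X_{-i}}(F(\cdot,X_{-i}))$. The Dirichlet form and the gap per sweep are
$$\mathcal E(F)=\sum_i\mathcal E_i(F)=N\langle F,(I-P)F\rangle,\qquad \gamma(K,N)=\inf_F\frac{\mathcal E(F)}{\operatorname{Var}F}.$$
Let $E_i$ integrate out $x_i$, and set $\Delta_i=I-E_i$ and $\mathcal V(F)=\sum_i\|\Delta_iF\|^2$. The Efron–Stein inequality says that $\operatorname{Var}F\le\mathcal V(F)$.

Fix $\delta\in(0,1]$ and put
$$d=n+1,\qquad p=\lceil\delta n/4\rceil,\qquad N_0=d+4p .$$
The constants $C,c$ are absolute, while $C_\delta$, $c_\delta$ and the constants in $\lesssim$ depend only on $\delta$. We have $N_0\le(1+\delta)n+5$, $N_0\le3d$ and $N_0\lesssim p$. If $z'\subset z$ and $d\le|z'|\le|z|\le N_0$, then $\mathcal D_{z'}\le C\mathcal D_z$.

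We use the following known results.

- **(F1)** The uniform law on a convex body $L$ satisfies $\operatorname{Var}g\le C\|\operatorname{Cov}L\|_{\rm op}\,\mathbb E|\nabla g|^2$. This is [9, Theorem 1.1], a preprint building on work of Song and Zhang. The published bound [19] has $C\log n$ in place of $C$, and using it costs one factor $\log n$ in our convergence bounds.
- **(F2)** $\operatorname{diam}L\le2(n+1)\|\operatorname{Cov}L\|_{\rm op}^{1/2}$ [20].
- **(F3)** An isotropic log-concave density on $\mathbb R^r$ is at most $C^r$ [21]. For $r=1$ it is at most $1$, and $\mathbb Ee^{c|X|}\le2$ [22].
- **(F4)** If $\nu$ is a log-concave probability measure, $A$ is symmetric and convex, and $t\ge1$, then $1-\nu(tA)\le(1-\nu(A))^{(t+1)/2}$ [2, 23].
- **(F5)** If $\sum_j|\theta\cdot x_j|\le a|\theta|$ for all $\theta$, then some probability vector $(w_j)$ satisfies $|\sum_jc_jx_j|^2\le2a^2\sum_jw_jc_j^2$ for all real $c_j$. This is the little Grothendieck theorem [24].

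## 3 A Road Map

Lemmas 1–3 treat one walker with the others frozen. Arbitrary directions lose a factor $n$ against the desired rate, while robustly spread directions lose nothing. We follow the dual-certificate method of [8], and Lemma 1 is a variant of the improved Poincaré inequality proved there. We add a weighted Bochner estimate and a Lipschitz version of Kashin's representation [25].

Lemma 4 treats collapsed ensembles. From the other walkers we build an ellipsoid that often contains the remaining walker, and which that walker can leave quickly. Related ideas appear in outlier removal [26] and in barrier methods for sample covariances [27].

Lemma 5 is a net argument in the style of [28]. Lemma 6 selects a sub-ensemble at random so that no walker has much influence on the choice, as in the exponential mechanism [29]. Together they compare $\mathcal E$ with independent resampling. Lemma 7 recovers the lost factor $n$: an atypical ensemble has order $N$ atypical walkers.

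## 4 Ensemble Hit-and-Run

**One walker** Fix $b\in\operatorname{int}K$ and let $s(x)=1-\|x-b\|_{K-b}$, where $\|\cdot\|_{K-b}$ is the gauge. This function is concave and Lipschitz, and it vanishes on $\partial K$. Let $\mathcal H$ be the completion of the smooth functions in the norm $(\|g\|^2+\|s\nabla g\|^2)^{1/2}$. Write $g_L$ for the mean of $g$ on $L$. Lemmas 1–3 do not use isotropy.

**Lemma 1.** *Let $L\subset K$ be a convex body with $b\in\operatorname{int}L$ and $\operatorname{Cov}L\preceq\Lambda I$. For $g\in\mathcal H$,*
$$\int_L(g-g_L)^2\,d\pi\le Cn^2\Lambda\|s\nabla g\|^2 .$$

*Proof.* The corresponding weight for $L$ is at most $s$. So we may take $L=K$, $b=0$ and $g$ smooth. Put $\tau=1/(2n+2)$ and $K'=\{s\ge\tau\}=(1-\tau)K$, and subtract a constant so that $g_{K'}=0$.

The field $\min(s,\tau)\,x$ vanishes on $\partial K$. Its divergence is $n\tau\le\frac12$ in $K'$ and $(n+1)s-1\le-\frac12$ outside $K'$. Integrating it by parts against $g^2$ gives
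$$\tfrac12\|g\|^2\le\int_{K'}g^2\,d\pi+2\operatorname{diam}(K)\,\|g\|\,\|s\nabla g\| .$$
By (F1), the integral is at most $C\Lambda\tau^{-2}\|s\nabla g\|^2$. Now apply (F2). ∎

**Lemma 2.** *Let $f\in L^2(\pi)$ and $m\ge1$. Let $g\in\mathcal H$ attain*
$$\Theta=\min_g\big\{m^{-2}\|f-g\|^2+\|s\nabla g\|^2\big\},$$
*and put $u=\nabla g$. Then $u\in H^1_{\rm loc}$, $\ \Theta=-\langle f,\operatorname{div}(s^2u)\rangle$, and*
$$G:=m\|s^2\nabla u\|^2\le\Theta+4\sqrt\Theta\,\|s\,\nabla s\cdot u\| .\tag{1}$$
*Matrices carry the Frobenius norm here.*

*Proof.* Put $\phi=(g-f)/m^2$. The Euler–Lagrange equation is $\operatorname{div}(s^2u)=\phi$. Testing it with $g$ gives $\|su\|^2=-\langle\phi,g\rangle$, so $\Theta=-\langle f,\phi\rangle$. Also $m\|\phi\|\le\sqrt\Theta$. Interior regularity [30, Theorem 8.8] gives $g\in H^2_{\rm loc}$.

For $w\in C^2$ compactly supported in $\operatorname{int}K$, two integrations by parts give
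$$\int w\big(|\nabla u|^2-(\Delta g)^2\big)=\int u^T(\nabla^2w)u+2\Delta g\,\nabla w\cdot u .$$
Take $w=\zeta_+^4$, where $\zeta$ is a mollification of $s-\epsilon$. Concavity gives $\nabla^2w\preceq12\zeta_+^2\nabla\zeta\nabla\zeta^T$. Hence
$$\int\zeta_+^4|\nabla u|^2\le\int(\zeta_+^2\Delta g+4\zeta_+\nabla\zeta\cdot u)^2-4(\zeta_+\nabla\zeta\cdot u)^2 .$$
Remove the mollification and let $\epsilon\downarrow0$. Dominated convergence applies on the right, because $su$ and $s^2\Delta g=\phi-2s\nabla s\cdot u$ are in $L^2$. We obtain
$$\|s^2\nabla u\|^2\le\|\phi\|^2+4\langle\phi,s\nabla s\cdot u\rangle,$$
which implies (1). ∎

A family $z$ of $m$ points is *$\beta$-robust*, for $\beta\ge1$, if deleting at most $m/\beta$ points always leaves a scatter matrix $\succeq M_z/\beta$. It is *$\kappa$-tame*, for $\kappa\ge1$, if it spans $\mathbb R^n$ affinely and either $m\le\kappa$ or it is $\kappa^{1/6}$-robust.

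**Lemma 3.** *Let $z$ be a $\kappa$-tame family of $m\le N_0$ points of $K$, with mean $b$. Let $L\subset K$ be a convex body with $b\in\operatorname{int}L$ and $\operatorname{Cov}L\preceq\Lambda M_z/m$, where $\Lambda\ge1$. Then*
$$\int_L(f-f_L)^2\,d\pi\le C\kappa\Lambda n^2\,\mathcal D_z(f).$$

*Proof.* Choose coordinates in which $M_z=mI$. By Lemma 1, applied to the function $g$ of Lemma 2, the left side is at most $C(m^2+n^2\Lambda)\Theta$. It remains to show that $\Theta\le C\kappa\mathcal D_z(f)$.

Put $y_j=z_j-b$, $\partial_j=y_j\cdot\nabla$ and $a_j=\partial_js$. Let $\mathbb E_j$ and $\mathbb E_{jk}$ denote averages over independent uniform indices. Since $z_j\in K$, subadditivity of the gauge gives $a_j\ge-1$. Also $\mathbb E_ja_j=0$. Therefore
$$\mathbb E_j|a_j|\le2,\qquad |a_j|\le m,\qquad |a_j|\le a_j+2 .\tag{2}$$

Suppose that $c_j:\mathbb R^n\to\mathbb R$ are Lipschitz, vanish at $0$, and satisfy $\mathbb E_jc_j(u)y_j=u$ for all $u$. Put $v_j=s^2c_j(u)$. These functions lie in $H_0^1$, as one sees by replacing $s$ with $(s-\epsilon)_+$. Since $\mathbb E_jy_j=0$,
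$$\operatorname{div}(s^2u)=\tfrac12\mathbb E_{jk}(\partial_j-\partial_k)(v_j-v_k).$$
The $(j,k)$ term has mean zero on almost every chord parallel to $z_j-z_k$. Lemma 2 and Cauchy–Schwarz therefore give
$$\Theta^2\le2\,\mathcal D_z(f)\,\big(\mathbb E_j\|\partial_jv_j\|^2+\mathbb E_{jk}\|\partial_kv_j\|^2\big).\tag{3}$$

*Arbitrary families.* Take $c_j=y_j\cdot u$ and put $Y=\mathbb E_j\int s^2|a_j|c_j^2\,d\pi$. We have
$$\mathbb E_{jk}\|s^2\partial_kc_j\|^2=G/m,\qquad\text{hence}\qquad\mathbb E_j\|s^2\partial_jc_j\|^2\le G .$$
By (2) and integration by parts, with the same cutoff,
$$Y\le2\Theta-\tfrac23\mathbb E_j\int s^3c_j\,\partial_jc_j\,d\pi\le2\Theta+\sqrt{\Theta G}.$$
Moreover $(\nabla s\cdot u)^2=(\mathbb E_ja_jc_j)^2\le2\mathbb E_j|a_j|c_j^2$. So (1) gives $G\le\Theta+4\sqrt{2\Theta Y}$. The two inequalities imply $Y+G\le C\Theta$.

Now $\partial_kv_j=2sa_kc_j+s^2\partial_kc_j$. By (2), the bracket in (3) is at most $C(mY+m\Theta+G)$. Thus $\Theta\le Cm\mathcal D_z(f)$.

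*$\beta$-robust families.* If $J$ omits at most $m/\beta$ indices, then $\frac1m\sum_Jy_jy_j^T\succeq I/\beta$. By (2), this applies to $J=\{j:|a_j|\le2\beta\}$. It follows that $|\nabla s|\le2\beta$.

Let $\psi$ be truncation to $[-2\beta^2,2\beta^2]$, and put $T(\xi)=\mathbb E_j\psi(\xi\cdot y_j)y_j$. This is the gradient of a convex function. For $|\xi|\le2\beta$, at most $m/\beta$ of the terms are truncated, by Chebyshev's inequality. So $T$ is $\beta^{-1}$-strongly monotone on that ball.

For a unit vector $v$, we have $\xi\cdot(T(\xi)-v)>0$ when $|\xi|=2\beta$. Hence $T(\xi)=v$ has a unique solution $\xi(v)$ in the ball, and this solution is $\beta$-Lipschitz in $v$. Define
$$c_j(u)=|u|\,\psi\big(\xi(u/|u|)\cdot y_j\big).$$
Then $\mathbb E_jc_j(u)y_j=u$ and $|c_j(u)|\le2\beta^2|u|$. Since $|y_j|\le\sqrt m$, each $c_j$ is $4\beta^2\sqrt m$-Lipschitz. Consequently, for all $j$ and $k$,
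$$|\partial_kv_j|\le4\beta^2s|a_k||u|+4\beta^2\sqrt m\,s^2|\partial_ku| .$$
We have $\mathbb E_ka_k^2=|\nabla s|^2\le4\beta^2$, and $G\le C\Theta$ by the first part. So the bracket in (3) is at most $C\beta^6\Theta$. ∎

**Collapsed ensembles** We return to isotropic position. Call a family $z$ *thin* if $M_z\not\succeq\lambda_*d\,I$, where $\lambda_*$ is chosen in the next lemma. Subfamilies of thin families are thin.

**Lemma 4.** *There is $\sigma\gtrsim1$ with the following property. Given $\epsilon\in(0,1)$, one can choose $\lambda_*\gtrsim\epsilon^2$, and assign measurably a set $B_z\subset K$ to each affinely spanning family with $d+p\le|z|\le N_0$, so that:*

*(a) If $m=|z|\ge d+2p$ and every $z_{-i}$ spans, then $z_i\in B_{z_{-i}}$ for at least $\sigma m$ indices $i$.*

*(b) If $z$ is thin and $\kappa$-tame, then $\int_{B_z}f^2d\pi\le2\epsilon\|f\|^2+C_\delta\epsilon^{-2}\kappa n^2\mathcal D_z(f)$.*

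*Proof.* Let $\varphi(t)=t-1-\log t$, and define
$$\eta=\varphi(1+p/d),\qquad(1-\sigma)^2=\frac{d+p}{d+2p},\qquad R_0=\frac4{\sigma^2},\qquad R=\frac{16R_0}{\epsilon^2},$$
with $0<\sigma<1$. Both $\eta$ and $\sigma$ are $\gtrsim1$. Write $\hat x=(x,1)\in\mathbb R^d$ and $W=\sum_j\hat z_j\hat z_j^T$. For $Q\succ0$ put
$$\mathsf B(Q,W)=\operatorname{tr}(QW)-\log\det(QW)-d,\qquad\Phi(Q)=\int(R-\hat x^TQ\hat x)_+\,d\pi .$$
Let $Q$ minimize the convex function $\Phi$ on the compact, strictly convex set $\{\mathsf B(\cdot,W)\le\eta d\}$. Put
$$q(x)=\hat x^TQ\hat x,\qquad L=K\cap\{q\le R\},\qquad B_z=K\cap\{q\le R_0\}.$$

For every feasible matrix, Jensen's inequality for $\varphi$ gives
$$\sum_jq(z_j)=\operatorname{tr}(QW)\le d+p .\tag{4}$$
So the mean $b$ of $z$ has $q(b)\le1$ and lies in $\operatorname{int}L$. In particular $\nabla\Phi=-\int_L\hat x\hat x^Td\pi$ does not vanish on the feasible set. The minimizer therefore lies on the boundary, is unique, and depends continuously on $W$. It satisfies
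$$W-Q^{-1}=\tau\int_L\hat x\hat x^T\,d\pi\qquad\text{for some }\tau>0 .\tag{5}$$

*Proof of (b).* By (5), $\det(QW)\ge1$. Hence $\eta d\le\operatorname{tr}(QW)-d\le\tau R\pi(L)$. Testing (5) on affine functions that vanish at $b$ now gives
$$M_z\succeq(\eta d/R)\operatorname{Cov}L .\tag{6}$$
Set $\lambda_*=\eta/(48R)$. If $\pi(L)\ge\frac12$, the one-dimensional marginals of $L$ have density at most $2$, by (F3). Then $\operatorname{Cov}L\succeq I/48$, and $z$ is not thin.

So a thin family has $\pi(L)<\frac12$. Apply (F4) to the law of $\hat x$, with $t=4/\epsilon$. It gives
$$(2/\epsilon)\,\pi(B_z)\le-\log(1-\pi(L))\le2\pi(L).$$
Therefore
$$\int_{B_z}f^2d\pi\le2\int_L(f-f_L)^2d\pi+2\pi(B_z)f_L^2\le2\int_L(f-f_L)^2d\pi+2\epsilon\|f\|^2 .$$
Lemma 3 and (6) finish this part.

*Proof of (a).* For any $Q'\succ0$,
$$\mathsf B(Q',W)=\mathsf B(Q,W)+\mathsf B(Q',Q^{-1})+\operatorname{tr}\big((Q'-Q)(W-Q^{-1})\big).$$
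By (5) and the convexity of $\Phi$, we deduce that
$$\Phi(Q')\le\Phi(Q)\ \Longrightarrow\ \mathsf B(Q',Q^{-1})\le\mathsf B(Q',W)-\eta d .\tag{7}$$

By (4), at least $\sigma m$ indices have $q(z_i)\le1-\sigma$. Fix one of them. Let $W',Q',q'$ be the objects associated with $z_{-i}$, and put $\rho=q'(z_i)/q(z_i)$. By (5), $\ell:=\hat z_i^TW^{-1}\hat z_i\le q(z_i)$. For every $A\succ0$,
$$\mathsf B(A,W')=\mathsf B(A,W)-\hat z_i^TA\hat z_i-\log(1-\ell).$$
Since $\rho$ lies between the extreme eigenvalues of $Q'Q^{-1}$, we have $\varphi(\rho)\le\mathsf B(Q',Q^{-1})$. Likewise $\varphi(1/\rho)\le\mathsf B(Q,Q'^{-1})$.

If $\Phi(Q')\le\Phi(Q)$, then (7) gives $\varphi(\rho)\le q'(z_i)\le(1-\sigma)\rho$. Thus $\sigma\rho\le1+\log\rho\le2\sqrt\rho$, and $\rho\le R_0$.

Otherwise we apply (7) to $z_{-i}$. It gives $\log\rho-1\le\varphi(1/\rho)\le-\log(1-\ell)\le\log(1/\sigma)$, so $\rho\le e/\sigma\le R_0$.

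In both cases $q'(z_i)\le R_0$. ∎

**Comparison with independent resampling** In Lemmas 5–7 and Corollary 1 we take $N=N_0$. We abbreviate $M_{x_S}$ to $M_S$, and list eigenvalues in increasing order.

**Lemma 5.** *There is $A=A(\delta)\ge1$ such that for every $t\ge2$ there are a level $\alpha\in[1,t^A]$ and a compact set $\mathcal G_t\subset K^N$ with $\mu(\mathcal G_t^c)\le e^{-tN}$, for which the following holds. Call $S$ admissible if $\sum_{j\in S}x_jx_j^T\preceq\alpha d\,I$. For $x\in\mathcal G_t$:*

*(a) Some admissible set has $N-p$ elements.*

*(b) If $S$ is admissible and $|S|\ge d+p$, then $\lambda_r(M_S)\ge d\,t^{-A}e^{-At/r}$ for $1\le r\le n$.*

*Proof.* Use (F3) and a $\frac12$-net of the sphere. Except with probability $\frac14e^{-tN}$, we have $\sum_j|\theta\cdot X_j|\le CtN|\theta|$ for all $\theta$. Apply (F5) and discard the $p$ largest weights. The remaining weights are at most $1/p$, so (a) holds with $\alpha=C_\delta t^2$.

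For (b), suppose that $\lambda_r(M_S)\le\epsilon^2d$, where $\epsilon\le1$. Then there are an $n\times r$ matrix $O$ with orthonormal columns and a vector $\xi\in\mathbb R^r$ with $|\xi|\le\sqrt\alpha$ such that
$$\sum_{j\in S}|O^TX_j-\xi|^2\le r\epsilon^2d .$$
Approximate the columns of $O$ within $\epsilon$, and $\xi$ within $\epsilon\sqrt\alpha$. This can be done by a net of at most $(C/\epsilon)^{rd}$ pairs of the same kind. By admissibility, the sum at the net point is at most $9r\epsilon^2\alpha N$.

For a fixed pair, (F3) gives $\mathbb E\exp(-|O^TX_1-\xi|^2/(\epsilon^2\alpha))\le(C\epsilon\sqrt\alpha)^r$. Markov's inequality and a union bound over $S$ and the net show that the event has probability at most
$$2^N(C/\epsilon)^{rd}e^{9rN}\max_{d+p\le m\le N}(C\epsilon\sqrt\alpha)^{rm}\le(C'\alpha)^{rN}\epsilon^{rp}.$$
Take $\epsilon=(4C'\alpha)^{-N/p}e^{-tN/(rp)}$. The bound is then at most $4^{-r}e^{-tN}$. Sum over $r$, recall that $N\lesssim p$, and pass to a compact subset of the good event. ∎

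Put $\Gamma=e^{3N/p}\lesssim1$.

**Lemma 6.** *For $S\subset[N]$, let $w_S\ge0$ be a measurable function of $x_S$. Assume that $w_\emptyset>0$ and $w_S\le\Gamma w_{S\setminus i}$ for $i\in S$. Let $\mathsf P$ be the law on subsets proportional to $w$. Call $S$ usable if $|S|\ge d+2p$ and the families $x_S$ and $x_{S\setminus i}$, $i\in S$, are all $\kappa$-tame. With $\mathrm{err}(x)=\mathsf P(S\text{ is not usable})$,*
$$\mathcal V(F)\le C_\delta\kappa n^2\mathcal E(F)+4\Gamma N\int\mathrm{err}\cdot F^2\,d\mu .$$

*Proof.* Use Lemma 4 with $\epsilon=\sigma/(24\Gamma^2)$. Let $\mathsf P_i$ be $\mathsf P$ conditioned on $i\notin S$. It depends only on $x_{-i}$. For $S\not\ni i$, the hypothesis gives
$$\mathsf P(S\cup i)\le\Gamma\mathsf P_i(S),\qquad\mathsf P_i(S)\le2\Gamma\mathsf P(S).$$
Put $\omega=\mathsf P(\text{usable and thin})$ and $\omega_i=\mathsf P_i(\text{thin or not usable})$. Then $\omega_i\le2\Gamma(\omega+\mathrm{err})$. By Lemma 4(a),
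$$\sigma d\,\omega\le\Gamma\sum_i\sum_S\mathsf P_i(S)\,\mathbf 1_{B_{x_S}}(x_i),$$
where the inner sum is over thin, $\kappa$-tame sets $S\not\ni i$ with $|S|\ge d+p$.

Multiply by $F^2$, and integrate the $i$-th term first in $x_i$. Lemma 4(b) gives
$$\sigma d\int\omega F^2\le4\epsilon\Gamma^2N\int(\omega+\mathrm{err})F^2+C_\delta\kappa n^2\mathcal E(F).$$
Since $4\epsilon\Gamma^2N\le\sigma d/2$, we get
$$\int\omega F^2\le\int\mathrm{err}\cdot F^2+C_\delta\kappa n\,\mathcal E(F).$$

If $S\not\ni i$ is usable and not thin, Lemma 3 with $L=K$ gives $\operatorname{Var}_\pi f\lesssim\kappa n^2\mathcal D_{x_{-i}}(f)$. For other $S$ we use $\operatorname{Var}_\pi f\le\|f\|^2$. Averaging over $\mathsf P_i$ yields
$$\|\Delta_iF\|^2\le C_\delta\kappa n^2\mathcal E_i(F)+\int\omega_iF^2 .$$
Sum over $i$ and insert the bounds on $\omega_i$ and $\int\omega F^2$. ∎

**Corollary 1.** *For $N=N_0$ and every $t\ge2$,*
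$$\mathcal V(F)\lesssim n^3\mathcal E(F),\tag{8}$$
$$\mathcal V(F)\lesssim t^{C_\delta}n^2\mathcal E(F)+N\int\big(\mathbf 1_{\mathcal G_t^c}+t^{-1}\big)F^2\,d\mu .\tag{9}$$

*Proof.* For (8), take $w_S=\Gamma^{|S|}$ and $\kappa=N$. Almost surely every set with $|S|\ge N-2p=d+2p$ is usable. So $\mathrm{err}\le2^N\Gamma^{-2p-1}$, and $4\Gamma N\,\mathrm{err}\le\frac12$. Center $F$, and absorb the last term of Lemma 6 by the Efron–Stein inequality.

For (9), put $y_0=d\,t^{-A}e^{-A}$ and
$$\Psi(M)=\sum_r\log_+\frac{y_0}{\lambda_r(M)}=\sum_r\log\max(\lambda_r(M),y_0)-\log\det M .$$
This function decreases in $M$, and it is infinite at singular matrices. The weights
$$w_S=\Gamma^{|S|}\exp\Big(N\min\Big\{1,\frac{\Psi(M_S)}{At^2}\Big\}\Big)\mathbf 1\{S\text{ is admissible}\}$$
therefore satisfy the hypothesis of Lemma 6. Choose $\beta=t^{C_\delta}$ so large that
$$\beta\ge\max\{N/p,\ \ e\alpha d/y_0,\ \ 2At^2\log(e\beta\Gamma),\ \ At^3\}.$$
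If $d<2\beta$, then (9) follows from (8). Assume $d\ge2\beta$ and fix $x\in\mathcal G_t$. Comparison with the set of Lemma 5(a) gives
$$\mathsf P(|S|<d+2p)\le(2e)^N\Gamma^{-p}\le e^{-N}.$$
By Lemma 5(b), every admissible set with at least $d+p$ elements has $\Psi(M_S)\le\sum_rA(t/r-1)_+\le At^2$. So the minimum in its weight is attained by the second entry.

Suppose $S$ is admissible, $|S|\ge d+2p$, and $x_S$ is not $\beta$-robust. Then some $D\subset S$ with $|D|\le N/\beta\le p$ has $M_{S\setminus D}\not\succeq M_S/\beta$. Diagonalizing the two matrices simultaneously gives
$$M_{S\setminus D}\preceq M'\preceq M_S,$$
where $M_S-M'$ has rank one and $\det M'=\det M_S/\beta$. By eigenvalue interlacing and $M_S\preceq\alpha d\,I$,
$$\Psi(M_{S\setminus D})\ge\Psi(M')\ge\Psi(M_S)+\log\beta-\log(\alpha d/y_0)\ge\Psi(M_S)+1 .$$
Hence $w_S\le\Gamma^{N/\beta}e^{-N/(At^2)}w_{S\setminus D}$. The map $S\mapsto S\setminus D$ is at most $(e\beta)^{N/\beta}$-to-one. So all such sets together have probability at most $e^{-N/(2At^2)}\le e^{-t}$.

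Finally, a $\beta$-robust family of at least $2\beta$ points remains $2\beta$-robust after one deletion. With $\kappa=(2\beta)^6$ we therefore have $\mathrm{err}\le2e^{-t}$ on $\mathcal G_t$. Lemma 6 gives (9). ∎

Let $\mathrm{dist}(x)$ be the Hamming distance from $x$ to $\mathcal G_2$, that is, the least number of walkers that must be changed to reach this set. Put $\mathcal B=\{\mathrm{dist}\ge p\}$. Let $\mathsf L=\sum_i\Delta_i$, so that $\mathcal V(F)=\langle F,\mathsf LF\rangle$.

**Lemma 7.** *For $N=N_0$ and every $F$, $\ \|\mathbf 1_{\mathcal B}F\|^2\lesssim N^{-1}(\|F\|^2+\mathcal V(F))$.*

*Proof.* The kernel $e^{-\tau\mathsf L}$ keeps each coordinate independently with probability $e^{-\tau}$ and resamples the others. Take $\tau=4N/p$. From any starting point, it lands in $\{\mathrm{dist}>p/2\}$ with probability at most
$$\mu(\mathcal G_2^c)+2^Ne^{-\tau p/2}\le e^{-N/2}.$$
For a unit vector $U$ supported on that set, symmetry of the kernel gives $\langle U,e^{-\tau\mathsf L}U\rangle\le e^{-N/2}$. By Jensen's inequality for the spectral measure, the left side is at least $e^{-\tau\mathcal V(U)}$. So $\mathcal V(U)\ge p/8$.

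Let $\chi=\min\{1,(2\,\mathrm{dist}/p-1)_+\}$. It equals $1$ on $\mathcal B$, and it changes by at most $2/p$ when one walker moves. Hence
$$\tfrac p8\|\chi F\|^2\le\mathcal V(\chi F)\le2\mathcal V(F)+4Np^{-2}\|F\|^2 .\qquad∎$$

We can now prove the main theorems.

**Theorem 1.** *Let $n\ge2$.*

*(a) If $0<\delta\le1$ and $N\ge(1+\delta)n+5$, then every convex body $K\subset\mathbb R^n$ satisfies*
$$\gamma(K,N)\ge c_\delta\,n^{-2}.$$

*(b) For the cube and every $N\ge n+2$,*
$$\gamma(K,N)\le C\,\frac{N-n}{N}\,n^{-2}.$$

Since $P$ is positive semidefinite, (a) gives total variation error $\varepsilon$ after $O_\delta(n^2\log(M/\varepsilon))$ sweeps from an $M$-warm law on $K^N$. For $F=f(X_1)$, $\mathcal E(F)$ is the Dirichlet form of the idealized chain of [16]. That chain therefore has gap at least $cn^{-2}$, and it mixes in $O(n^2\log(M/\varepsilon))$ steps from an $M$-warm law on $K$.

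*Proof of (a).* First let $N=N_0$. Take $x\notin\mathcal B$ and an index $i$. Choose a nearest point of $\mathcal G_2$ and its admissible set of size $N-p$. Remove from this set the index $i$ and the indices where that point differs from $x$. The remaining set $S$ has at least $d+2p$ elements.

By Lemma 5, every $S'\subset S$ with $|S'|\ge d+p$ satisfies $c_\delta d\,I\preceq M_{S'}\preceq C_\delta d\,I$. So $x_S$ is $C_\delta$-robust, and Lemma 3 gives $\operatorname{Var}_\pi f\lesssim n^2\mathcal D_{x_{-i}}(f)$. Therefore
$$\sum_i\|\mathbf 1_{\mathcal B^c}\Delta_iF\|^2\lesssim n^2\mathcal E(F).\tag{10}$$

Let $F$ have mean zero and put $U=\mathsf L^{-1}F$. The $\Delta_i$ are commuting projections, and $\mathsf L\succeq I$ on mean-zero functions. Hence
$$\sum_i\|\Delta_iU\|^2\le\|F\|^2,\qquad\sum_i\mathcal V(\Delta_iU)=\|\mathsf LU\|^2=\|F\|^2 .$$
By Lemma 7, $\sum_i\|\mathbf 1_{\mathcal B}\Delta_iU\|^2\lesssim\|F\|^2/N$. Split the identity $\|F\|^2=\sum_i\langle\Delta_iF,\Delta_iU\rangle$ over $\mathcal B^c$ and $\mathcal B$. Cauchy–Schwarz, (10) and (8) give
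$$\|F\|\lesssim n\sqrt{\mathcal E(F)}+\sqrt{\mathcal V(F)/N}\lesssim n\sqrt{\mathcal E(F)} .$$

For $N>N_0$, apply this to a uniformly random set $S$ of $N_0$ walkers, conditionally on the rest. The Dirichlet forms average to $(N_0/N)\mathcal E(F)$. The conditional variances average to at least $(N_0/N)\operatorname{Var}F$. Indeed, each nonconstant term of the Hoeffding decomposition of $F$ involves a walker of $S$ with probability at least $N_0/N$.

*Proof of (b).* Always $\gamma\le1$, so we may assume $n\ge16$. Let $K=[-\sqrt3,\sqrt3]^n$. The $n\times N$ matrix of walkers has rows $\xi^1,\dots,\xi^n\in\mathbb R^N$ with independent entries of variance $1$. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(\mathbf 1,\xi^1,\dots,\xi^{n-1})$. Put $w=\Pi\xi^n$ and $Z=|w|^2$. Then
$$\operatorname{Var}Z\ge\mathbb E\Big[\tfrac45\sum_j\Pi_{jj}^2+2\sum_{j\ne l}\Pi_{jl}^2\Big]\ge\tfrac45(N-n).$$

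An update $X_i\mapsto X_i+\tau h$, with $h=X_j-X_k$, applies the linear map $\xi\mapsto\xi+\tau(\xi_j-\xi_k)e_i$ to every row. This map fixes $\mathbf 1$. So the new value of $Z$ satisfies $Z'\le|w+\tau(w_j-w_k)e_i|^2$. By reversibility and Hölder's inequality,
$$\mathcal E(Z)=N\,\mathbb E(Z'-Z)_+^2\le CN\big(\|\tau\|_{L^4}^2+\|\tau\|_{L^8}^4\big)\|w_1\|_{L^8}^4 .\tag{11}$$

We first bound the step. We have
$$\mathbb P(|\tau|>y\mid h)\le2\prod_a\Big(1-\frac{y|h_a|}{2\sqrt3}\Big)_+\le2e^{-y|h|_1/4}.$$
The AM–GM and Jensen inequalities give $\mathbb E|h|_1^{-8}\le n^{-8}(\mathbb E|h_1|^{-1/2})^{16}$. Thus $\|\tau\|_{L^8}\le C/n$.

Next, Khintchine's inequality gives $\mathbb Ew_1^8\le C\,\mathbb E\Pi_{11}^4$. To bound this, add the rows to the span one at a time. Suppose the current projection $\Pi$ has rank $D$, and put $\theta=\Pi e_1/|\Pi e_1|$. Adding a row $\xi$ multiplies $\Pi_{11}$ by $1-(\theta\cdot\xi)^2/|\Pi\xi|^2$. This is at most $1-V$, where
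$$V=\frac{(\theta\cdot\xi)^2}{\max(|\Pi\xi|^2,D)}\in[0,1].$$
Conditionally on $\Pi$, we have $\mathbb E(\theta\cdot\xi)^4\le3$ and $\operatorname{Var}|\Pi\xi|^2\le2D$. So $\mathbb EV^2\le3/D^2$, and Cauchy–Schwarz gives
$$\mathbb EV\ge\frac1{\mathbb E[(\theta\cdot\xi)^2\max(|\Pi\xi|^2,D)]}\ge\frac1{D+\sqrt{6D}} .$$
Hence $\mathbb E(1-V)^4\le1-4\mathbb EV+6\mathbb EV^2\le\exp(-4/D+CD^{-3/2})$. Multiplying over $D=N-n+1,\dots,N-1$ gives $\mathbb E\Pi_{11}^4\le C((N-n)/N)^4$.

Now (11) yields $\mathcal E(Z)\le C(N-n)^2/(Nn^2)$. Divide by $\operatorname{Var}Z$. ∎

**Theorem 2.** *Let $n\ge2$, $0<\delta\le1$, $N\ge(1+\delta)n+5$ and $0<\varepsilon<1$. On any convex body, start Algorithm 1 from a law $\rho_0$ with $\mathrm{KL}(\rho_0\|\mu)\le HN$. Let $T$ be an integer with*
$$T\ge C_\delta\min\Big\{n^2\Big(\frac{1+H}{\varepsilon}\Big)^{C_\delta},\ \ n^3\,\frac{1+H}{\varepsilon^2}\Big\}.$$
*Stop after an independent number of updates, uniform on $\{0,\dots,NT-1\}$. The resulting ensemble $X$ can be coupled with independent uniform points $Y_1,\dots,Y_N$ of $K$ so that*
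$$\frac1N\sum_i\mathbb P(X_i\ne Y_i)\le\varepsilon .$$

For walkers drawn independently from an $M$-warm law, one can take $H=\log M$.

*Proof.* Let $\rho_k$ be the density with respect to $\mu$ after $k$ updates, and put $F_k=\sqrt{\rho_k}$. On each chord we have $\operatorname{Ent}(F^2)\ge\operatorname{Var}F$ for $F\ge0$. With the convexity of entropy, this gives
$$\mathrm{KL}(\rho_k\|\mu)-\mathrm{KL}(\rho_{k+1}\|\mu)\ge\mathcal E(F_k)/N .$$
So the average of $\mathcal E(F_k)/N$ over $0\le k<NT$ is at most $H/T$.

Apply (8) and (9) to a uniformly random set $S$ of $N_0$ walkers, conditionally on the rest. The forms $\mathcal V$ and $\mathcal E$ are both multiplied by $N_0/N$ on average. By Han's inequality [31], the law of $X_S$ under $\rho_k$ has relative entropy at most $HN_0$ on average. Recall that $\rho(A)\le(\mathrm{KL}(\rho\|\nu)+\log2)/\log(1/\nu(A))$ for any event $A$. Hence the probability that $X_S\notin\mathcal G_t$ is at most $(1+H)/t$ on average. We obtain
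$$\frac1{NT}\sum_{k<NT}\frac{\mathcal V(F_k)}N\lesssim\min\Big\{\frac{n^3H}T,\ \ \frac{t^{C_\delta}n^2H}T+\frac{1+H}t\Big\}.$$
Take $t$ to be a large multiple of $(1+H)/\varepsilon^2$. For $T$ as in the statement, the left side is then at most $\varepsilon^2/4$.

Fix $k$ and construct $(X_i,Y_i)$ successively for $i=1,\dots,N$. At step $i$, couple the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ maximally with $\pi$. The points $Y_i$ are then independent and uniform. Since conditional expectations contract $L^1$,
$$\mathbb P(X_i\ne Y_i)\le\tfrac12\|\rho_k-E_i\rho_k\|_{L^1}\le\|F_k^2-(E_iF_k)^2\|_{L^1}\le2\|\Delta_iF_k\| .$$
Average over $i$ and $k$, and apply Cauchy–Schwarz. ∎
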